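# When Acceleration Saves Samples: Matching the Empirical Risk Minimizer Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more observations a stochastic gradient method needs than the empirical risk minimizer (ERM) when rounds are free. The noise is additive, and each observation yields one gradient. On smooth strongly convex objectives with condition number $\kappa$, SGD can need $\kappa$ times as many observations. We give an accelerated method that loses only a factor $\widetilde O(\kappa^{1/\sqrt2})$ against the localized complexity of the ERM. This holds for every such objective, in every dimension, with no regularity of the Hessian. For self-concordant objectives we determine the cost up to logarithms. The ERM enters the Polyak–Ruppert regime after about $\operatorname{tr}(H^{-1}\Sigma)$ observations, whereas the optimal online threshold is $\operatorname{tr}(H^{-1/2}\Sigma)/\sqrt\mu$, apart from the noiseless term $\sqrt\kappa$. For this additive price, an average of query points reproduces the ERM up to a second-order remainder.

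## 1 Introduction

An ERM adapts to the objective: gradient noise in a strongly curved direction hardly moves it. Averaged SGD shares this property in the limit (Polyak and Juditsky, 1992). At a finite budget $N$, however, the general guarantee for smooth strongly convex problems has the noise term $\operatorname{tr}\Sigma/(\mu N)$, with or without acceleration (Ghadimi and Lan, 2013). This term treats every direction as flat and can be $\kappa$ times the risk of the ERM.

Suvorikova, Dvinskikh, Dorn, and Gasnikov (2026) compare the online and offline estimators on the same data. For quadratics, the difference is an endpoint term, and momentum helps by saving rounds. Beyond quadratics, they find a further term governed by the spread of the queries. They show that it vanishes asymptotically for Nesterov's method with growing batches and a Lipschitz Hessian. Their comparison suggests the question of this paper: *With unlimited rounds, how many observations does it cost to be online, and does acceleration lower that cost?*

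Several lines of work are close. Streaming SVRG (Frostig et al., 2015), ROOT-SGD (Li et al., 2022), and VISOR (Jiang and Pananjady, 2026) have instance-dependent guarantees. They evaluate an observation at two points, which cancels additive noise exactly. Chen et al. (2026) accelerate generalized linear prediction using access to the features. Expansions for averaged SGD (Moulines and Bach, 2011; Sheshukova et al., 2025) need a regular Hessian, and their remainders involve worst-case constants. Zhu et al. (2016) obtain instance-adaptive rates in one dimension. Foster et al. (2019) separate oracle and sample complexity by a logarithm for finding stationary points. We know of no earlier one-gradient method that stays within a factor $o(\kappa)$ of the ERM on the whole smooth class.

**Contribution.**

- **All smooth strongly convex objectives.** A recursive accelerated method loses only $\widetilde O(\kappa^{1/\sqrt2})$ against the offline sample size (Section 3).
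- **An online effective dimension.** For self-concordant objectives, about $\operatorname{tr}(H^{-1/2}\Sigma)/\sqrt\mu$ extra observations suffice to reproduce the ERM (Section 4).
- **Lower bounds.** No online method improves this threshold, and SGD needs $\operatorname{tr}\Sigma/\mu$ (Section 5).

*Table 1. Observations needed, in the worst case and up to logarithms. The SGD entries are lower bounds. The second row assumes a small constant initial gap and omits the term $\sqrt\kappa$.*

| Task | ERM | Best online method | SGD |
|---|---|---|---|
| Excess risk $\varepsilon$, smooth $f$ | $n$ | between $\kappa^{1/2}n$ and $\kappa^{1/\sqrt2}n$ | $\kappa n$ |
| Polyak–Ruppert regime, self-concordant $f$ | $\operatorname{tr}(H^{-1}\Sigma)$ | $\operatorname{tr}(H^{-1/2}\Sigma)/\sqrt\mu$ | $\operatorname{tr}\Sigma/\mu$ |

**Organization.** Section 2 fixes the model and the offline benchmark. Sections 3–5 state and explain the results. Appendices A–C contain the proofs.

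## 2 Problem Statement

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Write $\kappa=L/\mu$, let $x_\star$ be the minimizer, and put $f_\star=f(x_\star)$. A call at $x$ returns $\nabla f(x)+\xi$ and consumes one observation.

**Assumption 2.1 (Additive noise).** The noises are i.i.d., and $\mathbb E e^{\langle a,\xi\rangle}\le e^{a^\top\Sigma a/2}$ for all $a$. We call $\Sigma$ their variance proxy. The main example is $\xi\sim\mathcal N(0,\Sigma)$.

**Methods.** An online method is any randomized rule that chooses its queries and output from past answers. Only oracle calls are counted. The letters $c,C$ and the relations $\lesssim,\asymp$ involve universal constants. The notation $\widetilde O$ also hides a universal power of a logarithm $\Lambda$, specified in each statement. No upper bound depends explicitly on $d$.

**Offline reference.** Given $n$ observations with mean noise $\bar\xi$, the ERM $\widehat x^{\rm ERM}_n$ minimizes $f(x)+\langle\bar\xi,x\rangle$. Let $\mathcal E_n$ be its expected excess risk. Put $F(v)=f(x_\star+v)-f_\star$, with conjugate $F^*$, and define
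$$
W_n:=\mathbb E\,F^*(Z/\sqrt n)=\mathbb E\sup_v\Bigl\{\frac{\langle Z,v\rangle}{\sqrt n}-F(v)\Bigr\},\qquad Z\sim\mathcal N(0,\Sigma).
$$
This is a localized complexity in the offset form of Liang et al. (2015). It satisfies
$$
\frac{\operatorname{tr}\Sigma}{2Ln}\le W_n\le\frac{\operatorname{tr}\Sigma}{2\mu n}. \tag{1}
$$

For Gaussian noise, $W_n=\mathcal E_n$ on quadratics, and in general
$$
\mathcal E_{4n}\le W_n\le\mathcal E_n+2W_{4n}. \tag{2}
$$
Indeed, if $v$ attains $F^*(\zeta)$, then $F(v)\le\langle\zeta,v\rangle$ gives $F(v)\le F^*(2\zeta)$. Also $F^*(\zeta)\le F(v)+2F^*(\zeta/2)$. Iterating (2) shows that if $\mathcal E_k\le A/k$ for all $k\ge n$, then $W_n\le2A/n$.

**Concentration.** We use Talagrand's comparison theorem in tail form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $X$ have variance proxy $S$, let $Z_S\sim\mathcal N(0,S)$, and let $\mathcal K\ni0$ be compact. For $t\ge1$, with probability at least $1-e^{-t}$,
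$$
\sup_{v\in\mathcal K}|\langle X,v\rangle|\le C\sqrt t\;\mathbb E\sup_{v\in\mathcal K}\langle Z_S,v\rangle. \tag{3}
$$
For the unit ball this gives $\|X\|\le C\sqrt{t\operatorname{tr}S}$.

## 3 Acceleration on all smooth objectives

By (1), the classical noise term falls to $W_n$ after $O(\kappa n)$ calls. Our first result lowers the exponent.

**Statement 3.1 (Matching the ERM without Hessian regularity).** *There is an online method with the following property. Its inputs are $\mu,L,x_0$, an integer $n\ge1$, numbers $\varepsilon>0$ and $\delta\in(0,1)$, and a bound $\Delta\ge\max\{\varepsilon,f(x_0)-f_\star\}$. It makes*
$$
\widetilde O\bigl(\kappa^{1/\sqrt2}\,n\bigr)\quad\text{calls},\qquad \Lambda=\log\frac{e\kappa\Delta}{\varepsilon\delta}.
$$
*Whenever $W_n\le\varepsilon$, its output satisfies $f(\widehat x)-f_\star\le\varepsilon$ with probability at least $1-\delta$.*

The method knows neither $\Sigma$ nor the shape of the sublevel sets. For example, suppose the noise is Gaussian and $\mathcal E_k\le A/k$ for all $k$, with $A$ known. Then $N$ calls give excess risk $\widetilde O(\kappa^{1/\sqrt2}A/N)$, once $N$ exceeds $\widetilde O(\kappa^{1/\sqrt2})$.

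**Where the exponent comes from.** General oracle errors accumulate under acceleration (Devolder et al., 2014). They do not accumulate if they are small as linear functionals on a known feasible set (d'Aspremont, 2008). The condition $W_n\le\varepsilon$ says that batch noise is small in this sense on a sublevel set, but that set is unknown.

We run an accelerated level method in the style of Lan (2015) for $T\approx\sqrt\kappa$ steps. Its extrapolated points are kept inside the $r$-fold dilation of the sublevel set, so batches of size $r^2n$ suffice. Cuts replace projections onto this set, as in Garber and Kretzu (2022).

The key observation is that finding each extrapolated point is a problem of the same kind, with $T$ replaced by $\sqrt T/r$. In units of $n$, the cost therefore obeys
$$
\mathsf c(T)\lesssim Tr^2+T\,\mathsf c(\sqrt T/r).
$$
Balancing the two terms for $\mathsf c(T)=T^a$ gives $a^2=2$.

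## 4 The threshold for self-concordant objectives

Now let $f\in C^3$ be self-concordant:
$$
|D^3f(x)[v,v,v]|\le2\bigl(v^\top\nabla^2f(x)v\bigr)^{3/2}.
$$
Any strongly convex $C^3$ function with Lipschitz Hessian has this property after multiplication by a constant. Put $H=\nabla^2f(x_\star)$, and fix known bounds
$$
p\ge\max\{1,\operatorname{tr}(H^{-1}\Sigma)\},\qquad
q\ge\sup_{f(x)\le f(x_0)}\frac{\operatorname{tr}\bigl(\nabla^2f(x)^{-1/2}\Sigma\bigr)}{\sqrt\mu},\qquad
\Delta\ge\max\{1,f(x_0)-f_\star\}.
$$
The effective dimension $p$ governs the offline theory (Ostrovskii and Bach, 2021). If $f(x_0)-f_\star\le0.09$, the supremum is within a factor two of its value at $x_\star$, by (S1) and (S2) in Appendix B.

**Statement 4.1 (The additive price of being online).** *Let $\Lambda=\log(e\kappa\Delta N/\delta)$ and $N\ge C\Lambda^Cp$. There is an online method that makes $N$ retained calls and*
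$$
\widetilde O\bigl(\sqrt\Delta\,(q+\sqrt\kappa)\bigr)
$$
*auxiliary calls, in $\widetilde O(\sqrt{\Delta\kappa})$ rounds. It returns the average $\widehat x$ of the retained query points. Let $\bar\xi$ and $\widehat x_N^{\rm ERM}$ refer to the retained observations. With probability at least $1-\delta$,*
$$
\|\widehat x-\widehat x_N^{\rm ERM}\|_H+\|\widehat x-x_\star+H^{-1}\bar\xi\|_H=\widetilde O(p/N).
$$

The remainder has the same order as the usual linearization bound for the ERM. It is negligible against the statistical scale $\sqrt{p/N}$ once $N\gg p$, up to logarithms. For bounded $\Delta$, the auxiliary calls are a vanishing share of the budget once $N\gg q+\sqrt\kappa$, again up to logarithms.

When $\Sigma=H$ has eigenvalues $\lambda_i$, the three thresholds in Table 1 are
$$
d,\qquad \sum_i\sqrt{\lambda_i/\mu},\qquad \sum_i\lambda_i/\mu .
$$

**The role of momentum.** The auxiliary calls run aggregated momentum (Lucas et al., 2019) with $O(\log 2\kappa)$ buffers. This is a finite-memory relative of the corner algorithms of Yarotsky (2025), and we follow his frequency-domain approach. The buffers keep the queries close enough to $x_\star$ for a quadratic model to apply. We then choose the retained queries so that their observed gradients nearly sum to zero. This removes the Newton correction from the online–offline bridge of Suvorikova et al. (2026).

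## 5 Limits of online methods

**Statement 5.1 (The threshold $q$ is necessary).** *Let $m\ge C$ be an integer, $\sigma\ge1$, and $d\ge e^{Cm}$. Let $\xi\sim\mathcal N(0,\sigma^2I/d)$ and $x_0=0$. There is a family of self-concordant functions with $L=1$, $\mu=1/(100m^2)$, and $f(x_0)-f_\star\le0.09$, for which the smallest admissible $p$ and $q$ satisfy*
$$
p\asymp\sigma^2,\qquad q\asymp m\sigma^2,
$$
*and $W_n\le C\sigma^2/n$ for all $n\ge C\sigma^2$. Every online method with $N\le m\sigma^2/420$ calls satisfies, on some member of the family,*
$$
\mathbb P\{f(\widehat x)-f_\star\ge1/30\}\ge1-4e^{-m/2}.
$$

Thus the dependence on $q$ in Statement 4.1 is optimal up to logarithms. The family also belongs to every class with a larger $\kappa$, so it covers all ratios $C\le q/p\le c\sqrt\kappa$. The exponent in Statement 3.1 cannot be lower than $1/2$.

Since $\sigma$ is arbitrary, $N$ may be arbitrarily large compared with $\kappa$ and $d$. The obstruction is therefore not a shortage of rounds. The proof hides a cyclic version of Nesterov's chain and shows that information about it advances by one link per $\sigma^2$ calls. Recursions for information about planted directions appear in Simchowitz et al. (2018).

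**Statement 5.2 (SGD loses the full factor $\kappa$).** *Let $\kappa\ge C$ and $\sigma\ge1$. For all large $d$ there is a self-concordant problem with Gaussian noise, $L=1$, and $\operatorname{tr}\Sigma=\sigma^2$ such that $p\asymp\sigma^2$ and $W_n\le C\sigma^2/n$ for $n\ge C\sigma^2$, with the following property. Run SGD from $0$ with any deterministic steps in $[0,1/L]$ and any deterministic batch sizes totaling $N\le c\kappa\sigma^2$. With probability at least $1/2$, every convex combination of the iterates has excess risk at least $1/200$.*

## 6 Conclusion

Beyond quadratics, acceleration saves observations as well as rounds. It lowers the worst-case loss against the ERM from $\kappa$ to at most $\widetilde O(\kappa^{1/\sqrt2})$. Under self-concordance, the cost is governed by $\operatorname{tr}(H^{-1/2}\Sigma)/\sqrt\mu$.

We have not determined the optimal exponent for the general smooth class, which lies in $[1/2,1/\sqrt2]$. The lower bound uses dimension exponential in $\sqrt\kappa$, so it concerns dimension-free guarantees. The methods require the stated parameter bounds, and we do not claim that the factor $\sqrt\Delta$ is optimal.

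## References

- Q. Chen, S. Ding, C. Fang (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
- A. d'Aspremont (2008). Smooth optimization with approximate gradient. *SIAM J. Optim.*
- O. Devolder, F. Glineur, Yu. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT.*
- R. Frostig, R. Ge, S. Kakade, A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT.*
- D. Garber, B. Kretzu (2022). New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT.*
- S. Ghadimi, G. Lan (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*
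- L. Jiang, A. Pananjady (2026). Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
- G. Lan (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*
- C. J. Li, W. Mou, M. Wainwright, M. Jordan (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT.*
- T. Liang, A. Rakhlin, K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT.*
- J. Lucas, S. Sun, R. Zemel, R. Grosse (2019). Aggregated momentum: Stability through passive damping. *ICLR.*
- U. Marteau-Ferey, F. Bach, A. Rudi (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS.*
- E. Moulines, F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS.*
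- Yu. Nesterov (2018). *Lectures on Convex Optimization.* Springer.
- D. Ostrovskii, F. Bach (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*
- B. Polyak, A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, S. Samsonov (2025). Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR.*
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC.*
- A. Suvorikova, D. Dvinskikh, Y. Dorn, A. Gasnikov (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- D. Yarotsky (2025). Corner gradient descent. arXiv:2504.12519.
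- Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty (2016). Local minimax complexity of stochastic convex optimization. *NeurIPS.*

## Appendix A. The Recursive Level Method

This section proves Statement 3.1. It suffices to turn a point with gap at most $\Delta\ge\varepsilon$ into a point with gap at most $3\Delta/4$, since $O(\Lambda)$ such stages reach $\varepsilon$.

### A.1 Normalization and noisy tangents

Translate and rescale so that the current point is $0$, $f(0)=0$, and $L=\Delta=1$. Then
$$
f\ge-1,\qquad \|x_\star\|\le\sqrt{2\kappa},\qquad W_n\le1,\qquad \|\nabla f\|^2\le2(1+f).
$$
Put $\mathcal K=\{f\le1\}$. Smoothness gives $B(0,1/2)\subseteq\mathcal K$. Convexity gives $y\in\max\{1,f(y)\}\,\mathcal K$ for every $y$. Since $f-f_\star\le2$ on $\mathcal K$,
$$
\mathbb E\sup_{u\in\mathcal K}\langle Z,u\rangle=\mathbb E\sup_{u\in\mathcal K}\langle Z,u-x_\star\rangle\le\sqrt n\,(W_n+2)\le3\sqrt n. \tag{4}
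$$
Write $\ell_y(u)=f(y)+\langle\nabla f(y),u-y\rangle$.

**Lemma A.1.** *Let $\|y\|\le\sqrt{2\kappa}$ and $r,t\ge1$. From $O(\log2\kappa)$ batches of size $O(r^2nt)$ one can compute an affine function $a$ such that*
$$
\ell_y(u)-\frac{2+f(y)}{100}\le a(u)\le\ell_y(u)\qquad\text{for all }u\in r\mathcal K\cup B(y,1). \tag{5}
$$
*The failure probability is at most $e^{-t}$ per batch.*

*Proof.* Let $\eta=1/2400$. By (3) and (4), we may assume that every batch noise $\zeta$ satisfies $\sup_{u\in\mathcal K}|\langle\zeta,u\rangle|\le\eta/r$. Then, for $u$ as in (5),
$$
|\langle\zeta,y\rangle|\le\eta(2+f(y)),\qquad |\langle\zeta,u-y\rangle|\le2\eta(2+f(y)).
$$

Put $\phi(\tau)=f(\tau y)$, so that $f(y)=\int_0^1\phi'$ and $\phi'$ is $2\kappa$-Lipschitz. Partition $[0,1]$ into $O(\log2\kappa)$ intervals such that any interval containing $\tau$ has length at most $\eta(\min\{\tau,1-\tau\}+1/\kappa)$. The left Riemann sum has error at most
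$$
\eta\int_0^1\bigl(\min\{\tau,1-\tau\}+\kappa^{-1}\bigr)\,d\phi'(\tau)
\le\eta\bigl(\phi(1)-2\phi(\tfrac12)+2\bigr)\le3\eta(2+f(y)).
$$

Use one batch for each term of this sum and one for $\nabla f(y)$. The resulting affine function $\widehat\ell$ differs from $\ell_y$ by at most $(2+f(y))/400$ on the stated set. Take $a=\widehat\ell-(2+\widehat\ell(y))/200$. ∎

From now on, assume that every use of Lemma A.1 succeeds.

### A.2 The procedure

Let $\mathcal S=\{f\le-1/2\}$, which may be empty. The method maintains a global set $\mathcal L\supseteq\mathcal S$, initially $\mathbb R^d$.

The procedure $\textsf{Find}(\mathcal C,o,\rho,s,\lambda)$ takes a compact convex set with $o\in\mathcal C\subseteq B(o,\rho)$, a dilation $s\ge1$, and a level $\lambda$. The top call is
$$
\textsf{Find}\bigl(B(0,\sqrt{2\kappa}),\,0,\,\sqrt{2\kappa},\,1,\,-\tfrac12\bigr).
$$
All other calls have $\lambda=0$. In either case, $f(u/s)\le\lambda$ for $u\in\mathcal S$.

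To *cut at $y$ with range $r$* means to apply Lemma A.1 at $y/s$ and intersect $\mathcal L$ with $\{u:a(u/s)\le\lambda\}$. By (5), this preserves $\mathcal S\subseteq\mathcal L$. Put $T=\rho/s$.

**If $T\le1/4$,** cut at $o$ with range $1$. Return $o$ if $a(o/s)\le1/2$, and otherwise return "empty."

**If $T>1/4$,** set
$$
J=\lceil48T\rceil,\qquad r=\max\{1,T\}^{(\sqrt2-1)/2},\qquad \rho'=\rho/\sqrt J .
$$
Define a subroutine $\textsf{Next}$:

1. If $\mathcal C\cap\mathcal L=\varnothing$, end the current $\textsf{Find}$ call with "empty." Otherwise let $\pi$ be the projection of $o$ onto $\mathcal C\cap\mathcal L$.
2. Call $\textsf{Find}(\mathcal C\cap\mathcal L\cap B(\pi,\rho'),\pi,\rho',rs,0)$, with the first argument frozen at the time of the call.
3. If this call returns a point, return that point. Otherwise go to step 1.

Set $x_0=z_0=\textsf{Next}$. For $k=0,\dots,J-1$, put $\theta_k=4/(k+4)$ and do the following:

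- cut at $y_k=(1-\theta_k)x_k+\theta_kz_k$ with range $r$;
- set $z_{k+1}=\textsf{Next}$ and $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$.

Return $x_J$. All points lie in the top ball, as Lemma A.1 requires.

**Lemma A.2.** *If $\textsf{Find}$ returns "empty," then $\mathcal C\cap\mathcal L=\varnothing$. If it returns $z$, then $z\in\mathcal C$ and $z/s\in\mathcal K$. When $T>1/4$, it makes at most $2J+2$ direct recursive calls, and a returned point satisfies $f(z/s)\le\lambda+1/4$.*

*Proof.* Suppose $T\le1/4$, so that $\lambda=0$, and let $y=o/s$. If $a(y)\le1/2$, then (5) gives $f(y)\le1$. Otherwise $f(y)>1/2$, and every $u\in\mathcal C$ satisfies
$$
a(u/s)\ge f(y)-\tfrac14\sqrt{2(1+f(y))}-\frac{2+f(y)}{100}>0 .
$$
The cut then removes all of $\mathcal C$.

Now suppose $T>1/4$, and assume the lemma for the recursive calls. The recursion has finite depth by Section A.3.

*Movement.* The sets $\mathcal C\cap\mathcal L$ decrease. An earlier projection $\pi$ and a later projection $\pi'$ therefore satisfy
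$$
\|\pi'-\pi\|^2\le\|\pi'-o\|^2-\|\pi-o\|^2.
$$
Hence the squared increments along any subsequence of projections sum to at most $\rho^2$.

Each "empty" answer either ends the call or moves the projection by more than $\rho'$. There are thus at most $J+1$ such answers, in addition to at most $J+1$ successful ones. Each $z_k$ lies within $\rho'$ of its projection, so
$$
\sum_{k<J}\|z_{k+1}-z_k\|^2\le3\rho^2+6J\rho'^2=9\rho^2. \tag{6}
$$

*Descent.* Write $h=f(\cdot/s)$ and $d_k=\theta_k^2\|z_{k+1}-z_k\|^2/s^2$. The point $z_{k+1}$ satisfies the cut made at $y_k$. By induction, $z_{k+1}/s\in r\mathcal K$, so (5) applies there. Smoothness and convexity give
$$
h(x_{k+1})\le(1-\theta_k)h(x_k)+\theta_k\Bigl(\lambda+\frac{2+h(y_k)}{100}\Bigr)+\frac{d_k}2 .
$$
From $\|\nabla f\|^2\le2(1+f)$ we also have $1+h(y_k)\le2(1+h(x_{k+1}))+d_k$. With $D_k=(h(x_k)-\lambda-1/8)_+$, these inequalities imply
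$$
(1-\theta_k/50)D_{k+1}\le(1-\theta_k)D_k+d_k .
$$
Thus $D_1\le2d_0$, and $D_{k+1}\le\frac{k+2}{k+4}D_k+2d_k$ for $k\ge1$. Multiply by $(k+3)(k+4)$, sum, and use (6):
$$
J^2D_J\le\frac{32}{s^2}\sum_{k<J}\|z_{k+1}-z_k\|^2\le288\,T^2 .
$$
Therefore $D_J\le1/8$ and $h(x_J)\le\lambda+1/4\le1$. Finally, $x_J\in\mathcal C$ by convexity. ∎

If the top call returns a point, its value is at most $-1/4$, so its gap is at most $3/4$. If the call returns "empty," then $x_\star\notin\mathcal S$, and the point $0$ already has gap below $1/2$. This completes one stage.

### A.3 The number of calls

The recursive calls have parameter $T'=T/(r\sqrt J)$. If $1/4<T\le1$, then $T'<1/4$. If $T>1$, then $T'\le T^{1-1/\sqrt2}/6$. The depth is therefore $O(1+\log\log(e\kappa))$.

Charge $r^2$ units for a cut of range $r$, and let $\mathsf c(T)$ be the total charge. For $T\le1$ we have $\mathsf c(T)\le150$. For $T>1$,
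$$
\mathsf c(T)\le Jr^2+(2J+2)\,\mathsf c(T')\le49\,T^{\sqrt2}+100\,T\,\mathsf c(T').
$$
Since $1+\sqrt2(1-1/\sqrt2)=\sqrt2$, induction gives
$$
\mathsf c(T)\le150^{\,j+1}\max\{1,T\}^{\sqrt2},
$$
where $j$ is the depth. At $T=\sqrt{2\kappa}$ this is $\widetilde O(\kappa^{1/\sqrt2})$.

Take $t=C\Lambda$ in Lemma A.1, so that one unit costs $\widetilde O(n)$ calls. Stop the method if it exceeds the resulting budget, which cannot happen while all batches succeed. A union bound over the batches of all stages proves Statement 3.1. ∎

## Appendix B. Aggregated Momentum and the Online–Offline Bridge

This section proves Statement 4.1. We use standard facts about a self-concordant function $G$ (Nesterov, 2018, Chapter 5). Write $\|\cdot\|_x$ for the norm defined by $\nabla^2G(x)$ and $\|\cdot\|_x^*$ for its dual. Put $r=\|y-x\|_x$.

- **(S1)** If $r<1$, then $(1-r)^2\nabla^2G(x)\preceq\nabla^2G(y)\preceq(1-r)^{-2}\nabla^2G(x)$. For $r\le1/2$, it follows that $\|\nabla G(y)-\nabla G(x)-\nabla^2G(x)(y-x)\|_x^*\le2r^2$.
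- **(S2)** $G(y)\ge G(x)+\langle\nabla G(x),y-x\rangle+r-\log(1+r)$.
- **(S3)** If the Newton decrement $\nu=\|\nabla G(x)\|_x^*$ is below one, the minimizer $x_G$ satisfies $\|x-x_G\|_x\le\nu/(1-\nu)$ and $G(x)-G(x_G)\le-\nu-\log(1-\nu)$.

In particular, $\nu\le1/10$ implies
$$
\|x-x_G\|_{x_G}\le2\nu,\qquad \nabla^2G(x_G)\preceq2\nabla^2G(x). \tag{7}
$$

### B.1 The response sequence

Let $M$ be the least positive integer with $\omega:=2^{1-M}\le(8M\kappa)^{-1/2}$. Then $M\asymp\log2\kappa$ and $\omega\asymp(M\kappa)^{-1/2}$. Put $\beta_i=1-2^{-i}$ for $0\le i<M$, and $\alpha=1/(8ML)$. Starting from zero velocities, iterate
$$
v^i_{k+1}=\beta_iv_k^i+g_k,\qquad x_{k+1}=x_k-\alpha\sum_iv^i_{k+1}. \tag{8}
$$

Consider a scalar error $e_k$ with $g_k=\lambda e_k+w_k$ and $\lambda\in[L/\kappa,L]$. Define
$$
a=\alpha\lambda,\qquad A(z)=\sum_i\frac1{1-\beta_iz},\qquad D(z)=1-z+azA(z),
$$
$$
R(z)=\frac1{D(z)}=\sum_kr_kz^k,\qquad U(z)=1-(1-z)R(z)=\sum_kt_kz^k .
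$$
Taking generating functions in (8) gives
$$
e_k=r_ke_0-\lambda^{-1}\sum_{j=1}^kt_jw_{k-j},\qquad r_k=1-\sum_{j=1}^kt_j. \tag{9}
$$

**Lemma B.1.** *For $k\ge1$, uniformly in $\lambda\in[L/\kappa,L]$,*
$$
|r_k|\lesssim\frac{M^2}{k\omega},\qquad |t_k|\lesssim\frac{M^3}k,\qquad \sum_jt_j^2\lesssim M^2\sqrt{\lambda/L}.
$$

*Proof.* Write $D=(1-z)(1+aV)$, where
$$
V(z)=\sum_i(z^{-1}+\beta_iz-1-\beta_i)^{-1}.
$$
If $|z|\le1$ and $\operatorname{Im}z>0$, every denominator has negative imaginary part, so $\operatorname{Im}V>0$. Also $D>0$ on $[-1,1]$, because $aM\le1/8$. Thus $D$ has no zero in the closed unit disk.

Let $z=e^{\mathrm i\varphi}$ with $0<\varphi\le\pi$, and put $\bar\varphi=\max\{\varphi,\omega\}$. The terms of $A$ lie in one quadrant, and $|1-\beta_iz|\asymp2^{-i}+\varphi$. Hence
$$
1/\bar\varphi\lesssim|A|\lesssim M/\bar\varphi,\qquad |A'|\lesssim|A|/\bar\varphi .
$$
For $\varphi\le\pi/2$, keeping a term with $2^{-i}\asymp\bar\varphi$ gives
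$$
\operatorname{Im}V=\sum_i\frac{2^{-i}\sin\varphi}{|1-z|^2|1-\beta_iz|^2}\gtrsim\frac1{\varphi\bar\varphi}\gtrsim\frac{|V|}M .
$$
Therefore $|1+aV|\gtrsim(1+a|V|)/M$. The same bound holds for $\varphi>\pi/2$, where $a|V|\le1/8$. Since $a\ge\omega^2$,
$$
M|D|\gtrsim\varphi+a|A|\gtrsim\bar\varphi,\qquad |D'|\lesssim(\varphi+a|A|)/\bar\varphi .
$$
It follows that
$$
|R'|\lesssim\frac{M^2}{\bar\varphi^2},\qquad |U'|\lesssim\frac{M^2}{\bar\varphi},\qquad |U|\lesssim M\min\Bigl\{1,\frac{\lambda}{L\varphi^2}\Bigr\}.
$$
Integrating the first two bounds controls $k|r_k|$ and $k|t_k|$. Parseval's identity and the third bound give the last claim. ∎

### B.2 A local solver

Choose $m=\lceil CM^2/\omega\rceil=\widetilde O(\sqrt\kappa)$ so that $|r_m|\le1/1800$. Choose $\Gamma=CM^4$ so that $\Gamma\ge1+\sum_{j\le m}\sup_\lambda|t_j|$. Put $\theta=1/(30000\,\Gamma^3)$.

**Lemma B.2.** *Let $G$ be self-concordant, with gradient noise as in Assumption 2.1. Suppose $B=\nabla^2G(x_G)$ has spectrum in $[L'/\kappa,L']$ and*
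$$
\operatorname{tr}(B^{-1/2}\Sigma)/\sqrt{L'}\le q/\sqrt\kappa .
$$
*Let $\|x_0-x_G\|_B\le\theta$ and $\|u\|_{B^{-1}}\le\theta$. Run (8), with $L'$ in place of $L$, on $G+\langle u,\cdot\rangle$ with batches of size $b=\lceil C\Lambda M^2q/(\theta^2\sqrt\kappa)\rceil$. With probability at least $1-me^{-C\Lambda}$,*
$$
\|x_m-x_G+B^{-1}u\|_B\le\theta/300 .
$$
*The run uses $\widetilde O(q+\sqrt\kappa)$ calls.*

*Proof.* Put $e_k=x_k-x_G+B^{-1}u$. Then $g_k=Be_k+\eta_k+\rho_k$, where $\eta_k$ is the batch noise and $\rho_k$ is the remainder in (S1). Formula (9) holds with $\lambda$ replaced by $B$.

The noise term $\sum_{j\le k}B^{-1/2}t_j(B)\eta_{k-j}$ has a variance proxy whose trace is
$$
\frac1b\sum_{j\le k}\operatorname{tr}\bigl(B^{-1}t_j(B)^2\Sigma\bigr)\lesssim\frac{M^2q}{b\sqrt\kappa}.
$$
This does not require $B$ and $\Sigma$ to commute. By (3), with the stated probability, its norm is at most $\theta/900$ for every $k\le m$.

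Suppose $\|x_j-x_G\|_B\le4\Gamma\theta$ for all $j<k$. The remainders then contribute at most $2\Gamma(4\Gamma\theta)^2\le\theta/900$ to $\|e_k\|_B$. Hence
$$
\|e_k\|_B\le2\theta\sup_\lambda|r_k|+\theta/450 .
$$
Since $|r_k|\le\Gamma$, the induction continues. At $k=m$ the bound is $\theta/300$. ∎

### B.3 The cold start

We follow a regularization path, as do Marteau-Ferey et al. (2019). Let $x^\lambda$ minimize $G_\lambda=f+\frac\lambda2\|\cdot-x_0\|^2$. Then
$$
f(x^\lambda)\le f(x_0),\qquad \lambda\|x^\lambda-x_0\|^2\le2\Delta .
$$
The spectral hypotheses of Lemma B.2 hold with $L'=L+\lambda$.

Begin at $\lambda=8L\Delta/\theta^2$. The decrement at $x_0$ is at most $\theta/2$, so (7) makes $x_0$ an admissible start.

After each run with $u=0$, replace $\lambda$ by $\lambda'=(1-\gamma)\lambda$, where $\gamma=\theta/(8\sqrt\Delta)$. Once $\lambda\le\mu\theta^2/(32\Delta)$, take $\lambda'=0$ instead. In either case, the decrement of $G_{\lambda'}$ at $x^\lambda$ is at most
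$$
\frac{(\lambda-\lambda')\|x^\lambda-x_0\|}{\sqrt{\mu+\lambda'}}\le\frac\theta4 .
$$
By (7), the last output is within $\theta/2+\sqrt2\,\theta/300\le\theta$ of $x^{\lambda'}$ in the new Hessian norm. After $\widetilde O(\sqrt\Delta)$ runs we obtain $\widetilde x$ with $\|\widetilde x-x_\star\|_H\le\theta$.

Let $\mathsf A(u)$ be the output of a fresh run from $\widetilde x$ on $f+\langle u,\cdot\rangle$. If $\|u\|_{H^{-1}}\le\varrho$, two runs give an approximate inverse:
$$
\mathcal I(u,\varrho):=\frac\varrho\theta\bigl(\mathsf A(0)-\mathsf A(\theta u/\varrho)\bigr),\qquad
\|\mathcal I(u,\varrho)-H^{-1}u\|_H\le\frac{\varrho}{150}. \tag{10}
$$

### B.4 The retained queries

Put $\varsigma=C\sqrt\Lambda$ and $n_\circ=\lceil\varsigma^2p/\theta^2\rceil$. Split $N$ into $J=O(\log N)$ batch sizes $n_j\ge n_\circ$ with
$$
n_1,n_J\le4n_\circ,\qquad 1/4\le n_{j+1}/n_j\le4 .
$$
Such sizes are obtained by rescaling and rounding a sequence that first doubles and then halves.

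Let $a_j=\varsigma\sqrt{p/n_j}$, so that $a_j\le\theta$, $a_1\ge\theta/3$, and $a_j\le2a_{j+1}$. By (3), we may assume that the batch noises satisfy $\|\eta_j\|_{H^{-1}}\le a_j$.

Set $y_1=\widetilde x$. Let $g_j$ be the mean of $n_j$ answers at $y_j$, and define
$$
S_j=\sum_{i\le j}n_ig_i,\qquad
y_{j+1}=y_j-\mathcal I\bigl(g_j+S_j/n_{j+1},\,150a_j\bigr).
$$
Write $g_j=H(y_j-x_\star)+\eta_j+\rho_j$. We claim that
$$
\|y_j-x_\star\|_H\le70a_j,\qquad \|S_j\|_{H^{-1}}\le8n_ja_j. \tag{11}
$$
By (S1), the first bound implies $\|\rho_j\|_{H^{-1}}\le9800a_j^2\le a_j$. Both bounds hold for $j=1$.

If they hold for $j$, the argument of $\mathcal I$ has norm at most $104a_j$. Then (10) gives
$$
H(y_{j+1}-x_\star)=-S_j/n_{j+1}+\chi_j,\qquad \|\chi_j\|_{H^{-1}}\le3a_j .
$$
Hence $\|y_{j+1}-x_\star\|_H\le35a_j\le70a_{j+1}$. Also $S_{j+1}=n_{j+1}(\chi_j+\eta_{j+1}+\rho_{j+1})$, which proves the second bound in (11).

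For $\widehat x=N^{-1}\sum_jn_jy_j$, summing the gradient identities yields
$$
\|\widehat x-x_\star+H^{-1}\bar\xi\|_H
=\frac1N\Bigl\|S_J-\sum_jn_j\rho_j\Bigr\|_{H^{-1}}
\le\frac{8n_Ja_J+9800J\varsigma^2p}N=\widetilde O(p/N).
$$

By (3), the empirical risk has decrement $\nu=\|\bar\xi\|_{H^{-1}}\le\varsigma\sqrt{p/N}$ at $x_\star$. Facts (S3) and (S1) give
$$
\|\widehat x_N^{\rm ERM}-x_\star+H^{-1}\bar\xi\|_H\le8\nu^2=\widetilde O(p/N).
$$
There are $\widetilde O(\sqrt\Delta)$ solver runs in total. A union bound completes the proof of Statement 4.1. ∎

## Appendix C. Lower Bounds

Let $\psi$ be the Legendre conjugate of $v\mapsto-\log(1-\|v\|^2)$. Conjugation, affine substitution, and addition of convex quadratics preserve self-concordance (Nesterov, 2018, Section 5.1). We have
$$
\psi(0)=0,\qquad \nabla\psi(y)=\frac y{1+\sqrt{1+\|y\|^2}},\qquad \nabla^2\psi\preceq\tfrac12I,
$$
and, for $0\le a\le1/2$,
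$$
\psi(y)-a\|y\|\ge\log(1-a^2)\ge-2a^2. \tag{12}
$$

### C.1 Proof of Statement 5.1

**The family.** Draw a uniformly random orthonormal frame $(u_i)_{i\in\mathbb Z_{2m}}$. Put $z_i=\langle u_i,x\rangle$, and let $P$ project onto the orthogonal complement of the frame. Define
$$
w_i=\frac{u_i+u_{i+1}}2,\qquad A=I-\sum_iw_iw_i^\top,\qquad
Q(x)=x^\top Ax=\|Px\|^2+\frac14\sum_i(z_i-z_{i+1})^2 .
$$
Then $0\preceq A\preceq I$. With $\gamma=1/(20\sqrt m)$, set
$$
f(x)=\psi(A^{1/2}x)+\frac\mu2\|x\|^2-\gamma z_0 .
$$
This function is self-concordant, and $\mu I\preceq\nabla^2f\preceq I$.

**Function values.** Minimizing along $\sum_iu_i$ gives $f_\star\le-\gamma^2/(4m\mu)=-25/400$.

Let $\bar z$ be the mean of the $z_i$. Then $|z_0-\bar z|\le\sqrt{4mQ}$ and $\|x\|^2\ge2m\bar z^2$. By (12), $f_\star\ge-33/400$. Since $f(0)=0$, the initial gap is below $0.09$.

If $|z_m|\le\|Px\|$, Cauchy–Schwarz gives $|z_0|\le\sqrt{5mQ}$. By (12), $f(x)\ge-10/400$. Thus
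$$
|z_m|\le\|Px\|\quad\Longrightarrow\quad f(x)-f_\star\ge1/30. \tag{13}
$$

**Offline complexity.** By (S1) and (S2), all Hessians on the initial sublevel set are within constant factors of $\nabla^2f(0)=A/2+\mu I$. The matrix $A$ is the identity outside a subspace of dimension $2m$, and $d\ge m/\mu$. Hence $p\asymp\sigma^2$ and $q\asymp m\sigma^2$.

Let $n\ge C\sigma^2$, $\zeta=Z/\sqrt n$, and $\nu=\|\zeta\|_{H^{-1}}$. Then $\mathbb E\nu\le1/4$, and Gaussian concentration gives $\mathbb P\{\nu>1/2\}\le e^{-d\mu/32}$. When $\nu\le1/2$, (S3) gives $F^*(\zeta)\le\nu^2$. In all cases $F^*(\zeta)\le\|\zeta\|^2/(2\mu)$. By Cauchy–Schwarz,
$$
W_n\lesssim\frac{\sigma^2}n\bigl(1+\mu^{-1}e^{-d\mu/64}\bigr)\lesssim\frac{\sigma^2}n. \tag{14}
$$

**Information controls alignment.** Condition on the method's random seed. Let $\mathcal T_t$ be the first $t$ answers. Define the conditional mutual information and the alignment
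$$
I_i(t)=I\bigl(u_i;\mathcal T_t\mid(u_j)_{j\ne i}\bigr),\qquad
\alpha_i(x)=\frac{z_i^2}{z_i^2+\|Px\|^2},
$$
with $0/0=0$.

Given the other frame vectors, $u_i$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Moreover, $\alpha_i(x)=\langle u_i,v\rangle^2$, where $v$ is the normalized projection of $x$ onto that subspace. For fixed $v$, comparison with Gaussian moments gives $\mathbb E e^{d'\langle u_i,v\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore yields, for every $\mathcal T_t$-measurable $x$,
$$
\mathbb E\alpha_i(x)\le a_i(t):=8\bigl(I_i(t)+1\bigr)/d. \tag{15}
$$

**Alignment controls new information.** Let $A'=A+w_{i-1}w_{i-1}^\top+w_iw_i^\top$, which does not involve $u_i$. Put
$$
s^2=\langle w_{i-1},x\rangle^2+\langle w_i,x\rangle^2,\qquad
D=1+\sqrt{1+Q},\qquad D'=1+\sqrt{1+Q+s^2}.
$$
We have $\|(A'-A)x\|\le s$, $D'-D\le s$, and $\|Ax\|\le D$. Consequently,
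$$
\Bigl\|\frac{Ax}D-\frac{A'x}{D'}\Bigr\|^2\le\frac{4s^2}{D'^2}\le\frac{4s^2}{\|Px\|^2+s^2}\le4(\alpha_{i-1}+\alpha_i+\alpha_{i+1}).
$$
The last step uses $s^2\le z_{i-1}^2+z_i^2+z_{i+1}^2$ and subadditivity of $t\mapsto t/(\|Px\|^2+t)$.

Compare the next answer with a Gaussian of the same covariance and mean
$$
g^{(i)}(x)=A'x/D'+\mu x-\gamma u_0\mathbf 1_{i\ne0}.
$$
Since $Q+s^2=x^\top A'x$, this mean depends only on the past answers and the other frame vectors. The chain rule and the Gaussian relative entropy formula give
$$
I_i(t+1)-I_i(t)\le\frac d{2\sigma^2}\,\mathbb E\|\nabla f(x)-g^{(i)}(x)\|^2 ,
$$
where $x$ is the next query. Combining this with (15),
$$
a_i(t+1)\le a_i(t)+\frac{32}{\sigma^2}\bigl(a_{i-1}(t)+a_i(t)+a_{i+1}(t)+\mathbf 1_{i=0}\bigr).
$$

**Propagation.** Let $|i|$ be the cyclic distance to $0$, and put $\Phi(t)=1+\sum_ie^{|i|}a_i(t)$. Then
$$
\Phi(0)\le1+16me^m/d\le2,\qquad \Phi(t+1)\le(1+210/\sigma^2)\,\Phi(t).
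$$
For $N\le m\sigma^2/420$, it follows that $a_m(N)\le2e^{-m/2}$. By (15) and Markov's inequality, $\alpha_m(\widehat x)\le1/2$ with probability at least $1-4e^{-m/2}$. On that event, (13) applies. Averaging over the seed and the frame shows that some fixed frame has the stated failure probability. ∎

### C.2 Proof of Statement 5.2

Let $\mu=1/\kappa$. Write $x=(\tau/\sqrt\mu,y)$ with $y\in\mathbb R^{d-1}$, and set
$$
f(x)=\psi(\tau-1,y)+\frac{\tau^2}2+\frac\mu2\|y\|^2 .
$$
Put isotropic Gaussian noise of total variance $\sigma^2$ on $y$ only. Let
$$
a=\bigl(1+\sqrt{1+(\tau-1)^2+\|y\|^2}\bigr)^{-1}.
$$
At the minimizer, $y=0$ and $\tau=a/(1+a)\ge0.29$. The $y$-block of $H$ is at least $0.4I$, so $p\asymp\sigma^2$. The proof of (14) applies for large $d$.

With steps $\gamma_j$ and batch sizes $b_j$, SGD keeps $\tau_j\in[0,1]$ and satisfies
$$
\tau_{j+1}=(1-\gamma_j\mu)\tau_j+\gamma_j\mu a_j(1-\tau_j).
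$$
As $d\to\infty$, each batch noise has squared norm tending to $\sigma^2/b_j$ and inner product with $y_j$ tending to zero. Thus $(\tau_j,\|y_j\|^2)$ converges in probability to the solution $(\tau_j,R_j)$ of the preceding recursion together with
$$
R_{j+1}=\bigl(1-\gamma_j(a_j+\mu)\bigr)^2R_j+\gamma_j^2\sigma^2/b_j .
$$
For fixed $\kappa$ and $\sigma$, there are boundedly many steps, so this convergence is uniform over schedules.

Put $\widehat R_j=\min\{R_j,101\}$. Since $a_j+\mu\le1$,
$$
R_{j+1}\ge\widehat R_j-202\gamma_j+\gamma_j^2\sigma^2/b_j\ge\widehat R_j+\gamma_j-Cb_j/\sigma^2 .
$$
Hence $\widehat R_{j+1}\ge\widehat R_j+\gamma_j\mathbf 1_{R_j\le100}-Cb_j/\sigma^2$. Summing gives
$$
\sum_j\gamma_j\mathbf 1_{R_j\le100}\le101+CN/\sigma^2 .
$$

When $R_j>100$, we have $a_j\le0.1$. Unrolling the recursion for $\tau_j$ therefore yields
$$
\tau_j\le0.1+\mu(101+CN/\sigma^2)\le0.15
$$
for $\kappa\ge C$ and $N\le c\kappa\sigma^2$.

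For large $d$, with probability at least $1/2$, all iterates and their convex combinations have $\tau\le0.19$. Strong convexity then gives excess risk at least $(0.29-0.19)^2/2=1/200$. ∎
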